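\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{importedtheorem}[theorem]{Imported Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\hG}{\widehat{\bm{G}}}
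\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\tame}{(\mathrm{tame})}

\title{A non-asymptotic formula for the TV distance between a\\ Wishart matrix and a shifted GOE matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyer showed that an $n\times n$ Wishart matrix with $k\gtrsim n^3$ degrees of freedom is within total variation distance $\cO(\sqrt{n^3/k})$ of the shifted and scaled GOE matrix with the same mean and covariance. We replace this bound by a formula. For fixed $\delta>0$ and all $k\ge(1+\delta)n$, the distance is $\erf(\theta)$, where $\theta^2=n^2J_0(n/k)+nJ_1(n/k)+\cO_\delta(n/k)$ for explicit functions $J_0,J_1$. It follows that, for all $n$ and $k$, the distance equals $\erf\sqrt{(n+1)^3/(48k)}$ up to a factor $1+\cO(n^{-2})$. For large $n$ and $2n\le k\le n^3$, the formula also gives one minus the distance up to a factor $1+\cO(n/k)$. A separate argument gives a two-sided bound with numerical constants for all $n$ and $k$.
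\end{abstract}

\section{Introduction}

This paper sharpens the main theorem of Meyer \cite{meyer}, which bounds the total variation distance between Wishart and GOE matrices. The two ensembles merge exactly when $k/n^3\to\infty$ \cite{bder,jiangli}, and R\'acz and Richey \cite{raczrichey} found the limiting distance when $k/n^3$ converges. Other work treats non-Gaussian entries \cite{bubeckganguly}, partially observed matrices \cite{bbh}, local expansions of the density \cite{ouimet}, and non-Gaussian approximating laws \cite{chetelatwells}. We keep the original two matrices and compute their distance at finite $n$ and $k$, on both sides of the transition.

\begin{definition}[GOE matrix]
We write $\mG\sim\mathrm{GOE}(n)$ for a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, with law $\cN(0,2)$ on the diagonal and $\cN(0,1)$ above it. The \emph{shifted GOE matrix} is $\hG=\sqrt k\,\mG+k\mI$.
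\end{definition}

\begin{definition}[Wishart matrix]
We write $\mW\sim\mathrm{Wishart}(n,k)$ if $\mW=\mH\mH^\top$ for an $n\times k$ matrix $\mH$ of independent $\cN(0,1)$ variables.
\end{definition}

Define $\theta=\theta(n,k)\in[0,\infty]$ by
\[
\TV(\mW,\hG)=\erf(\theta)=\frac2{\sqrt\pi}\int_0^\theta e^{-t^2}\,dt ,
\]
and write $\erfc=1-\erf$. If $k<n$, then $\mW$ is singular and $\theta=\infty$. If $k\ge n$, then $\theta$ is finite. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\delta>0$. For all $n\ge1$ and $k\ge(1+\delta)n$,
\[
\theta^2=n^2J_0\Big(\frac nk\Big)+nJ_1\Big(\frac nk\Big)+\cO_\delta\Big(\frac nk\Big).
\]
Here $J_0>0$ and $J_1$ are the continuous functions on $(0,1)$ given in Definition~\ref{def:J}. As $y\to0$,
\[
J_0(y)=\frac y{48}+\frac{y^2}{64}+\cO(y^3),\qquad J_1(y)=\frac y{16}+\cO(y^2).
\]
\end{theorem}

The error is smaller than the leading term by a factor of order $n^2$. So the formula is informative when the distance is tiny, and also when it is exponentially close to one.

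\begin{corollary}\label{cor:main}
Let $\theta_0=\sqrt{(n+1)^3/(48k)}$. The implied constants below are universal.
\begin{enumerate}
\item[(a)] For all $n,k\ge1$,
\[
\TV(\mW,\hG)=\big(1+\cO(n^{-2})\big)\erf(\theta_0).
\]
\item[(b)] If $2n\le k\le n^3$, then
\[
1-\TV(\mW,\hG)=\erfc(\theta_0)\exp\left(-\frac{n^4}{64k^2}+\cO\Big(\frac nk+\frac{n^5}{k^3}\Big)\right).
\]
\item[(c)] The limit $J_0(1)=\lim_{y\uparrow1}J_0(y)$ exists in $(0,1/8]$. As $n\to\infty$, we have $\theta^2=(1+o(1))\,n^2J_0(n/k)$ uniformly over all $k\ge n$.
\end{enumerate}
\end{corollary}

We do not track the constants in these statements. For applications that need numbers, we prove a second estimate.

\begin{theorem}\label{thm:explicit}
For all $n,k\ge1$,
\[
\left|\TV(\mW,\hG)-\erf\sqrt{\frac{n(n-1)(n-2)}{48k}}\right|\le\frac n{\sqrt k}.
\]
In particular $\TV(\mW,\hG)\le\sqrt{n^3/(12\pi k)}+n/\sqrt k$, and $12\pi$ cannot be replaced by a larger number.
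\end{theorem}

Meyer's theorem is the bound $\TV(\mW,\hG)\lesssim\sqrt{n^3/k}$ for $k\gtrsim n^3$. The theorem of R\'acz and Richey says that $\theta^2\to1/(48c)$ when $k/n^3\to c\in(0,\infty)$. Corollary~\ref{cor:main}(a) contains both. For $k\ll n^3$, Bubeck, Ding, Eldan, and R\'acz \cite{bder} showed that the distance tends to one, and Theorem~\ref{thm:main} says how fast. By part (b), $\erfc(\theta_0)$ is asymptotic to $1-\TV$ when $k\gg n^2$, but not when $k\asymp n^2$. For $k/n\to1$ we obtain only the leading order of $\theta$, in part (c).

The proof of Theorem~\ref{thm:main} uses the exponential tilting of Chernoff \cite{chernoff} and Bahadur and Rao \cite{bahadurrao}. We study the tilted ensemble through Johansson's loop equations \cite{johansson}. For a fixed potential, the $1/n$ expansion of such ensembles is known \cite{borotguionnet}, and Stein's method has been applied to their linear statistics in \cite{llw,ahmp}. Iterating Stein's identity to gain an order goes back to Barbour \cite{barbour}. Our task is to make these estimates uniform as $n/k\to0$, with errors small enough to determine $\theta$. Theorem~\ref{thm:explicit} uses the tridiagonal models of \cite{dumitriuedelman} and, like \cite{meyer}, Pinsker's inequality.

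\section{Preliminaries}

The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means that this holds in both directions. In the proof of Theorem~\ref{thm:main}, constants may depend on $\delta$. We write $\mu(f)=\int f\,d\mu$, and $Z$ is a standard normal variable. Throughout,
\[
y=\frac nk,\qquad \eps=\sqrt y,\qquad \kappa(t)=t+(1-t)\log(1-t)=\sum_{j\ge2}\frac{t^j}{j(j-1)} .
\]

\subsection{Information Theory and Probability}

Two laws with densities $p,q$ have total variation distance $1-\int\min(p,q)$ and KL divergence $\int p\log(p/q)$. Neither quantity increases when the same map is applied to both laws. Pinsker's inequality is $\TV\le\sqrt{\KL/2}$. We will also use the function
\[
\cE(t)=e^{t^2}\erfc(t)=\E e^{-\sqrt2\,t|Z|},\qquad t\ge0 .
\]
It is decreasing, with $\cE(t)\asymp(1+t)^{-1}$ and $|\cE'(t)|\lesssim(1+t)^{-2}$.

\begin{importedtheorem}[Stein's equation, {\cite[Lem.~2.4]{cgs}}]\label{imp:stein}
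Let $\varphi$ be bounded and continuous, or Lipschitz. The equation $g'(t)-tg(t)=\varphi(t)-\E\varphi(Z)$ has a unique bounded solution. It satisfies
\[
\|g\|_\infty+\|g'\|_\infty\lesssim\|\varphi\|_\infty,\qquad
\|g\|_\infty+\|g'\|_\infty+\|g''\|_\infty\lesssim\Lip(\varphi).
\]
\end{importedtheorem}

\begin{importedtheorem}[Brascamp--Lieb inequality, \cite{brascamplieb}]\label{imp:bl}
Consider a probability density proportional to $e^{-\Phi}$ on an open convex set, where $\Phi$ is smooth and $\nabla^2\Phi\succ0$. Then $\Var F\le\E\langle(\nabla^2\Phi)^{-1}\nabla F,\nabla F\rangle$ for every square-integrable $C^1$ function $F$.
\end{importedtheorem}

\subsection{Random Matrices}

\begin{fact}[The two pdfs]
For $k\ge n$, the densities of $\mW$ and $\hG$ are
\[
p(\mA)=\frac{\det(\mA)^{(k-n-1)/2}e^{-\tr(\mA)/2}\,\mathbf 1_{\mA\succ0}}{2^{kn/2}\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(\frac{k-j}2)},
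\qquad
q(\mA)=\frac{e^{-\|\mA-k\mI\|_{\rm F}^2/(4k)}}{(2\pi k)^{n(n+1)/4}\,2^{n/2}} .
\]
Passing from an orthogonally invariant density to its eigenvalues introduces a factor proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$.
\end{fact}

\begin{lemma}[The log-pdf ratio]\label{lem:ratio}
Let $k\ge n$ and $L=\log(p/q)$. If $\mA\succ0$ has eigenvalues $kz_1,\dots,kz_n$, then
\[
L(\mA)=c_{n,k}+\frac12\sum_{i=1}^n\Big[(k-n-1)\log z_i-k(z_i-1)+\frac k2(z_i-1)^2\Big],
\]
where, for some $0<\omega_j<1/(6(k-j))$,
\[
c_{n,k}=-\frac12\sum_{j=0}^{n-1}\Big[(k-j-1)\log\Big(1-\frac jk\Big)+j\Big]-\sum_{j=0}^{n-1}\omega_j .
\]
If $k\ge(1+\delta)n$, then $c_{n,k}=-\frac{k^2}2\int_0^y\kappa-\frac k4\kappa(y)+\cO(y)$.
\end{lemma}

\begin{proof}
The first formula holds with $c_{n,k}=L(k\mI)$. Insert Stirling's formula $\log\Gamma(t)=(t-\frac12)\log t-t+\frac12\log2\pi+\omega$, where $0<\omega<1/(12t)$. The multiples of $\log k$, $\log2$ and $\log\pi$ cancel, which leaves the second formula. Its bracket equals $k\kappa(j/k)+\kappa'(j/k)$. Since $\kappa''$ is bounded on $[0,1/(1+\delta)]$, the trapezoid rule gives $\sum_jk\kappa(j/k)=k^2\int_0^y\kappa-\frac k2\kappa(y)+\cO(y)$. Similarly $\sum_j\kappa'(j/k)=k\kappa(y)+\cO(y)$.
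\end{proof}

Almost every symmetric matrix is conjugate, by an orthogonal matrix fixing the first coordinate vector, to a unique tridiagonal matrix with positive off-diagonal entries. We call this its \emph{tridiagonal form}.

\begin{importedtheorem}[Tridiagonal models, \cite{dumitriuedelman}]\label{imp:tri}
The tridiagonal form of $\mG$ has independent entries up to symmetry, with law $\cN(0,2)$ at $(i,i)$ and $\chi_{n-i}$ at $(i+1,i)$. For $k\ge n$, the tridiagonal form of $\mW$ has the law of $\mB\mB^\top$, where $\mB$ is lower bidiagonal with independent entries $B_{ii}\sim\chi_{k-i+1}$ and $B_{i+1,i}\sim\chi_{n-i}$.
\end{importedtheorem}

In particular $\det\mW$ is a product of chi-squared variables. The digamma bounds $\log t-\frac1t\le\Gamma'(t)/\Gamma(t)\le\log t-\frac1{2t}$ therefore give
\begin{equation}\label{eq:logdet}
\sum_{j=0}^{n-1}\Big[\log(k-j)-\frac2{k-j}\Big]\le\E\log\det\mW\le\sum_{j=0}^{n-1}\Big[\log(k-j)-\frac1{k-j}\Big].
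\end{equation}

\subsection{Equilibrium Measures}

We now describe the limiting spectrum of a matrix with density proportional to $p^sq^{1-s}$, and use it to define $J_0$ and $J_1$. Here $y\in(0,1)$ and $s\in(0,1]$ are real parameters. We write an eigenvalue as $kz$ with $z=1+\eps x$, and set
\[
\ell(x)=\log(1+\eps x),\qquad U(x)=\frac{1-y}y\,\ell(x)-\frac x\eps+\frac{x^2}2,\qquad V(x)=\frac{x^2}2-sU(x).
\]
Then $U(0)=0$ and
\begin{equation}\label{eq:derivs}
U'=\frac{\eps(x^2-1)}z,\qquad V'=(1-s)x+\frac s\eps\Big(1-\frac{1-y}z\Big),\qquad V''=1-s+\frac{s(1-y)}{z^2}>0 .
\end{equation}
Thus $\ell,U,V$ extend analytically to $\eps\in(-1,1)$ wherever $z>0$. They are invariant under $(x,\eps)\mapsto(-x,-\eps)$.

Let $\langle f\rangle=\frac1\pi\int_0^\pi f(m+2r\cos t)\,dt$, for an interval $I=[m-2r,m+2r]$ inside $\{z>0\}$. The function $(m,r)\mapsto\langle V\rangle-2\log r$ has positive definite Hessian. It tends to infinity as $r\to0$ or $(m,r)\to\infty$, and its inward slope is $-\infty$ where $I$ touches $\{z=0\}$. Hence there is exactly one pair $(m,r)$ with
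\begin{equation}\label{eq:endpoints}
\langle V'\rangle=0,\qquad\langle(x-m)V'\rangle=2,
\end{equation}
and we fix this pair. By the implicit function theorem it is analytic in $(s,\eps)\in(0,1]\times(-1,1)$. Moreover $m$ is odd in $\eps$, $r$ is even, and $(m,r)=(0,1)$ at $\eps=0$. All $\cO$ terms in this subsection are uniform on compact sets of $(s,\eps)$.

Put $a=1+\eps(m-2r)$, $b=1+\eps(m+2r)$ and $\gamma=s(1-y)/\sqrt{ab}$. Since $\langle1/z\rangle=1/\sqrt{ab}$, equations \eqref{eq:endpoints} read
\begin{equation}\label{eq:ab}
\gamma=(1-s)\Big(\frac{a+b}2-1\Big)+s,\qquad(1-s)\frac{(b-a)^2}8+\gamma\,\frac{a+b}2=2y+s(1-y).
\end{equation}
Write $Df(x,x')=(f(x)-f(x'))/(x-x')$, extended continuously to the diagonal. Define
\[
S(x)=\langle DV'(x,\cdot)\rangle=1-s+\frac\gamma z,\qquad
d\nu=\frac{\sqrt{4r^2-(x-m)^2}}{2\pi}\,\mathbf 1_I\,dx,\qquad d\mu=d\mu_s=S\,d\nu .
\]
We use three operations on smooth functions on $\{z>0\}$:
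\[
\Xi v=V'v-2\int Dv(\cdot,x')\,d\mu(x'),\qquad v_f(x)=\frac{\langle Df(x,\cdot)\rangle}{S(x)},\qquad Av=v'-s\ell'v .
\]
Let $\sT_j(2\cos t)=2\cos jt$ and $\sU_j(2\cos t)=\sin((j+1)t)/\sin t$ be the Chebyshev polynomials. Define the coefficients $f_j$ by $f=\langle f\rangle+\sum_{j\ge1}f_j\sT_j(\frac{x-m}r)$ on $I$. The next lemma collects standard facts about one-interval equilibrium measures (see \cite{johansson,bfg}).

\begin{lemma}\label{lem:equilibrium}
The measure $\mu$ is a probability measure. For smooth $v,f,g$,
\begin{gather}
\mu(V'v)=\mu^{\otimes2}(Dv),\qquad\qquad\Xi v_f=f-\langle f\rangle,\label{eq:sd}\\
\mu(v_fg')=\sum_{j\ge1}jf_jg_j,\qquad\qquad\mu(Av_f)=\sum_{j\ge1}f_{2j}+\cO\big(y\sup_I|f'|\big).\label{eq:cheb}
\end{gather}
\end{lemma}

\begin{proof}
Let $R(x)=\sqrt{(x-m)^2-4r^2}$, with $R(x)\sim x$ at infinity. As $\langle1/(x-\cdot)\rangle=1/R(x)$,
\[
\tfrac12\big(V'(x)-S(x)R(x)\big)=\tfrac12R(x)\big\langle V'(\cdot)/(x-\cdot)\big\rangle .
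\]
The right side is analytic off $I$, and by \eqref{eq:endpoints} it is asymptotic to $1/x$. The jump of the left side across $I$ identifies it as $\int d\mu(x')/(x-x')$. So $\mu$ has mass one, and $V'(x)=2\,\mathrm{p.v.}\!\int d\mu(x')/(x-x')$ on $I$. Integrating this against $v\,d\mu$ gives the first identity.

With $\phi=Sv$, the same formulas give
\[
\Xi v(x)=\phi(x)R(x)\mathbf 1_{x\notin I}+2\,\mathrm{p.v.}\!\int\frac{\phi(x')\,d\nu(x')}{x-x'}=(x-m)\phi(x)-2\int D\phi(x,\cdot)\,d\nu .
\]
Let $\xi=(x-m)/r$. If $f=\sT_j(\xi)$ and $v=v_f$, then $\phi=\sU_{j-1}(\xi)/r$. The right side is then $\xi\sU_{j-1}(\xi)-2\sU_{j-2}(\xi)=\sT_j(\xi)$. Polynomial approximation proves the second identity.

The third identity follows from $\sT_j'=j\sU_{j-1}$ and the orthonormality of the $\sU_j(\xi)$ under $\nu/r^2$. For the fourth, take $\phi=Sv_f$ and write
\[
\mu(Av_f)=\nu(\phi')-\nu\big(\phi\,(S'/S+s\ell')\big).
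\]
The mean of $\sU_{j-1}'(\xi)$ under $\nu/r^2$ is $1$ for even $j$ and $0$ for odd $j$. Also $S'/S+s\ell'=\cO(y)$ on $I$.
\end{proof}

\begin{definition}\label{def:J}
For $y\in(0,1)$ and $s\in(0,1]$, let
\[
\Lambda_0(s)=\frac12\mu_s(U)-\frac1{2y^2}\int_0^y\kappa,\qquad\Lambda_1(s)=\frac12\mu_s(Av_U-\ell)-\frac{\kappa(y)}{4y}.
\]
Let $s_y$ be the zero of $\Lambda_0$ given by the next lemma. For $i=0,1$, set $J_i(y)=\int_{s_y}^1\Lambda_i(s)\,ds$.
\end{definition}

\begin{lemma}\label{lem:J}
The function $\Lambda_0$ has a unique zero $s_y$, and $s_y\in(0,1)$. The functions $J_0,J_1$ are continuous and have the expansions stated in Theorem~\ref{thm:main}, and $0<J_0\le1/8$. Given $\delta>0$, there is $s_0>0$ such that, for $y\le1/(1+\delta)$ and $s\in[s_0,1]$, we have $s_y\in[2s_0,1-2s_0]$, $J_0(y)\asymp y$, and
\begin{equation}\label{eq:Lambda}
\Lambda_0'(s)\asymp y,\qquad\Lambda_0(s)=\frac y6\Big(s-\frac12\Big)+\cO(y^2),\qquad\Lambda_1(s)=\frac y2\Big(s-\frac12\Big)+\cO(y^2).
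\end{equation}
\end{lemma}

\begin{proof}
\emph{Monotonicity.} Differentiating the first identity of \eqref{eq:sd} in $s$, with $v$ fixed, gives $(\partial_s\mu)(\Xi v)=\mu(U'v)$. Taking $v=v_U$ yields
\begin{equation}\label{eq:Lprime}
\Lambda_0'(s)=\frac12\sum_{j\ge1}jU_j^2>0 .
\end{equation}
At $s=1$, the law of $z$ is the Marchenko--Pastur law, which has mean $1$, variance $y$ and logarithmic mean $-\kappa(y)/y$. Since $\int_0^y\kappa=y^2/4-(1-y)\kappa(y)/2$, we get
\begin{equation}\label{eq:Lone}
\Lambda_0(1)=\frac1{2y^2}\int_0^y\kappa=\frac y{12}+\frac{y^2}{48}+\cdots\in\Big(0,\frac18\Big].
\end{equation}

\emph{A sign change.} Fix $y$. We have $\frac1y\int_0^y\kappa\ge y^2/6+y^3/24$. So $\Lambda_0$ takes a negative value if, along some sequence $s\to0$,
\begin{equation}\label{eq:goal}
\Delta:=\lim\mu_s(yU)-\frac{y^2}6<\frac{y^3}{24}.
\end{equation}
Here $yU=(1-y)\log z-(z-1)+(z-1)^2/2$. By \eqref{eq:ab}, the numbers $a,b,\gamma$ stay bounded as $s\to0$, so we may assume that they converge. Their limits satisfy $\gamma\sqrt{ab}=0$. The densities of $z$ are $\cO(z^{-1/2})$, so we may pass to the limit in $\mu_s(yU)$.

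If $\gamma=0$, the limit law of $z$ is the semicircle law with mean $1$ and variance $y$, and $a\ge0$ forces $y\le1/4$. Bounding $\log z$ above by its fifth-order Taylor polynomial at $1$ gives $\Delta\le y^3/2-y^2/6<0$.

If $\gamma>0$, then $a=0$, and the limit is the hard-wall law of \cite{deanmajumdar}. Put $\beta=b/4$ and $\eta=3\beta-1$. Then \eqref{eq:ab} gives $\gamma=2\beta-1$ and $y=\eta(\eta+1)/3$, so $1/2<\eta<4/3$. The limit is a mixture of the semicircle law and the Marchenko--Pastur law on $[0,4\beta]$, with weights $\beta/\eta$ and $(2\beta-1)/\eta$. Under these two laws, $(z,z^2,\log z)$ has means $(2\beta,5\beta^2,\log\beta+\frac12)$ and $(\beta,2\beta^2,\log\beta-1)$. Hence
\[
\Delta=(1-y)\chi(\eta)+\frac{(\eta-1)^3}{6\eta},\qquad\chi(\eta)=\log\frac{\eta+1}3+\frac{1-\eta}{2\eta}+\frac{\eta^2+\eta+3}{18}.
\]
The function $\chi$ is convex on $[1/2,4/3]$, with $\chi(1/2)<0.02$, $\chi(3/5)<0$ and $\chi(4/3)<0$. If $\eta\le3/5$, then $\Delta\le0.015-0.017<0$. If $3/5\le\eta\le1$, then $\Delta\le0$. If $\eta\ge1$, then $y\ge2/3$ and $\Delta\le1/162<y^3/24$. This proves \eqref{eq:goal}.

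So $s_y$ exists, and it is continuous in $y$ by \eqref{eq:Lprime}. Also $0<J_0\le\Lambda_0(1)\le1/8$.

\emph{Expansions.} Inserting $V'=x-s\eps(x^2-1)+sy(x^3-x)+\cO(\eps^3)$ into \eqref{eq:endpoints} and using parity gives
\[
m=s\eps+\cO(\eps^3),\qquad r=1-s(1-s)y+\cO(y^2).
\]
We have $\ell_j=(-1)^{j-1}\varrho^j/j$, where $\varrho\in(0,1)$ solves $\varrho/(1+\varrho^2)=\eps r/(1+\eps m)$. Thus $\varrho=\eps(1+(1-s)^2y+\cO(y^2))$. The polynomial part of $U$ adds $mr-r/\eps$ to $U_1$ and $r^2/2$ to $U_2$. Therefore
\begin{equation}\label{eq:Uj}
\begin{gathered}
U_2=y\big(s-\tfrac12\big)+\cO(y^2),\qquad U_3=\tfrac\eps3\big(1+(3s^2-6s+2)y+\cO(y^2)\big),\\
U_4=-\tfrac y4+\cO(y^2),\qquad U_1^2+\sum_{j\ge5}jU_j^2=\cO(y^3).
\end{gathered}
\end{equation}
With $t=s-\frac12$, equation \eqref{eq:Lprime} becomes $\Lambda_0'(s)=y/6+y^2(2t^2-t+\frac1{24})+\cO(y^3)$. Together with \eqref{eq:Lone}, this gives the expansion of $\Lambda_0$ in \eqref{eq:Lambda}, and so $s_y=\frac12+\cO(y)$. Hence
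\[
J_0(y)=\frac{\Lambda_0(1)}2-\int_{1/2}^1\Big(s-\frac12\Big)\Lambda_0'(s)\,ds+\cO(y^3)=\frac y{48}+\frac{y^2}{64}+\cO(y^3).
\]
Next, \eqref{eq:cheb} gives $\mu(Av_U)=y(s-\frac34)+\cO(\eps^3)$. Since $\mu(V')=0$, we have $\mu(x)=s\mu(U')=\cO(y)$, so $\mu(\ell)=-y/2+\cO(\eps^3)$. As $\Lambda_1$ is analytic and even in $\eps$, its expansion in \eqref{eq:Lambda} follows, and so does that of $J_1$. The remaining claims follow by continuity and compactness, since $s_y\to\frac12$ and $\Lambda_0'/y\to\frac16$ as $y\to0$.
\end{proof}

\section{The proof}

Let $\cP_s$ be the law on positive definite matrices with density proportional to $p^sq^{1-s}$. We will write $1-\TV$ as an expectation under $\cP_s$, with $s$ chosen so that $L$ has mean zero. Most of the work, which is deferred to Section~\ref{sec:tilted}, goes into the following description of $L$.

\begin{theorem}[The log-pdf ratio under the tilted law]\label{thm:tilted}
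Fix $\delta>0$ and take $s_0$ from Lemma~\ref{lem:J}. There is $n_0$ such that the following hold under $\cP_s$, for all $n\ge n_0$, $k\ge(1+\delta)n$ and $s\in[s_0,1]$.
\begin{enumerate}
\item[(i)] $\E L=n^2\Lambda_0(s)+n\Lambda_1(s)+\cO(y)$.
\item[(ii)] The variance $\sigma^2$ of $L$ satisfies $\sigma^2\asymp n^2y$ and $\sigma^2=\frac16(n^2+3n)y\,\big(1+\cO(y+n^{-2})\big)$.
\item[(iii)] Let $Y=(L-\E L)/\sigma$, and let $\varphi$ be bounded and continuous. Then
\[
|\E\varphi(Y)-\E\varphi(Z)|\lesssim n^{-1}\min\big(\|\varphi\|_\infty,\Lip(\varphi)\big).
\]
If $\varphi$ is even, the left side is also $\cO(n^{-2}\Lip(\varphi))$.
\end{enumerate}
\end{theorem}

We first derive the main results from this statement. For bounded $n$ we use Theorem~\ref{thm:explicit}, which is proved independently in Section~\ref{sec:explicit}.

\subsection{Proof of Theorem \ref{thm:main}}

The claims about $J_0$ and $J_1$ are in Lemma~\ref{lem:J}. For bounded $n$, the formula only asserts that $\theta^2\lesssim1/k$. This follows from Theorem~\ref{thm:explicit} for large $k$, and from $\theta<\infty$ for the finitely many other pairs $(n,k)$. So we assume that $n$ is large.

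Let $\psi(s)=\log\int p^sq^{1-s}$. Then $\psi(1)=0$, and $\psi'(s)$ is the mean of $L$ under $\cP_s$. By (i) and \eqref{eq:Lambda}, $\psi'$ vanishes at a point $s_*=s_y+\cO(1/n)$, and $\psi'=\cO(ny)$ between $s_*$ and $s_y$. Therefore the Chernoff information $\cC=-\psi(s_*)$ satisfies
\[
\cC=\int_{s_*}^1\psi'(s)\,ds=n^2J_0(y)+nJ_1(y)+\cO(y)\asymp n^2y .
\]
It remains to show that $\theta^2=\cC+\cO(y)$. Under $\cP_{s_*}$ we have $L=\sigma Y$, so
\begin{equation}\label{eq:tilt}
\erfc(\theta)=\int\min(p,q)=e^{-\cC}\,\E\varphi(Y),\qquad\varphi(t)=e^{-\sigma|t|/2+(1/2-s_*)\sigma t}.
\end{equation}
We distinguish two cases, according to a small constant $y_0$.

\paragraph{The case $y\le y_0$.}
Put $\zeta=y+n^{-2}\asymp(1+\sigma^2)/n^2$. By (i) and \eqref{eq:Lambda},
\[
\psi'(s)=\tfrac16(n^2+3n)y\,\big(s-\tfrac12+\cO(\zeta)\big).
\]
Hence $s_*=\frac12+\cO(\zeta)$, and (ii) gives $\sigma^2=8\cC(1+\cO(\zeta))$. We may assume that $|s_*-\frac12|\le\frac14$.

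The odd part of $\varphi$ has supremum $\cO(\zeta)$ and Lipschitz constant $\cO(\zeta\sigma)$. By (iii) and $\sigma\lesssim n$, its expectation at $Y$ is at most a constant times
\[
\zeta\min(1,\sigma)/n\lesssim\zeta\min(\sigma,1/\sigma)\lesssim\sigma/n^2
\]
in absolute value. The even part, $e^{-\sigma|t|/2}\cosh((s_*-\frac12)\sigma t)$, is $\sigma$-Lipschitz. By (iii), replacing $Y$ by $Z$ in it costs $\cO(\sigma/n^2)$. Its Gaussian expectation is
\[
\cE(\sigma/\sqrt8)+\cO\big(\zeta^2\min(\sigma,1/\sigma)\big)=\cE(\sqrt{\cC})+\cO\big(\zeta\min(\sigma,1/\sigma)\big).
\]
So \eqref{eq:tilt} becomes
\begin{equation}\label{eq:erfc}
\erfc(\theta)=\erfc(\sqrt{\cC})+\cO\big(e^{-\cC}\sqrt{\cC}/n^2\big).
\end{equation}
The derivative of $t\mapsto\erfc\sqrt t$ is $-e^{-t}/\sqrt{\pi t}$. Moving $t$ from $\cC$ to $\cC\pm B\cC/n^2$ therefore changes this function by at least a constant times $Be^{-\cC}\sqrt{\cC}/n^2$, provided that $B\cC/n^2\le\min(1,\cC/2)$. Choose the constant $B$ so that this change exceeds the error in \eqref{eq:erfc}. Then take $y_0$ small and $n$ large, so that the proviso holds. We get $|\theta^2-\cC|\le B\cC/n^2\lesssim y$.

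\paragraph{The case $y>y_0$.}
Now $\sigma\asymp\sqrt{\cC}\asymp n$. Since $s_*\in[s_0,1-s_0]$, for any $B>0$ we have
\[
e^{-B}\big(1-\sigma|t|/B\big)_+\le\varphi(t)\le e^{-s_0\sigma|t|}.
\]
By (iii), the right side has expectation $\cO(1/n)$ at $Y$. For $B\le\sigma$, (iii) also gives $\E(1-\sigma|Y|/B)_+\ge cB/n-\cO(1/n)$, with $c>0$ and the error independent of $B$. Taking $B$ to be a large constant shows that $\E\varphi(Y)\asymp1/n$. Hence $\erfc(\theta)\asymp\erfc(\sqrt{\cC})$. The derivative of $t\mapsto\log\erfc\sqrt t$ is at most $-1$, so $|\theta^2-\cC|\lesssim1\lesssim y$. \qed

\subsection{Proof of Corollary \ref{cor:main}}

Take $\delta=1$ in Theorem~\ref{thm:main} and use $2ny^2\le y+n^2y^3$. For $k\ge2n$ this gives
\begin{equation}\label{eq:expand}
\theta^2=\theta_0^2+\frac{n^4}{64k^2}+\cO\Big(\frac nk+\frac{n^5}{k^3}\Big).
\end{equation}
If $n$ is also large, then $\theta\asymp\theta_0$ because $J_0(y)\asymp y$, and $|\theta/\theta_0-1|\lesssim y+n^{-2}$. We will also use that $\theta(n,k)$ is nondecreasing in $n$, as one sees by passing to principal submatrices.

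\paragraph{Part (a).}
For large $n$ and $k\ge2n$, there is $c>0$ with
\[
|\erf\theta-\erf\theta_0|\lesssim\theta_0e^{-c\theta_0^2}\,\frac{1+\theta_0^2}{n^2}\lesssim\frac{\erf\theta_0}{n^2}.
\]
For large $n$ and $k<2n$, we have $\theta_0\gtrsim n$. Also $\theta\gtrsim n$, since either $k<n$ or $\theta\ge\theta(\lfloor k/2\rfloor,k)$. So both error functions are $1-\cO(e^{-cn^2})$. For bounded $n$, Theorem~\ref{thm:explicit} gives $\erf\theta\lesssim k^{-1/2}\lesssim\erf\theta_0$.

\paragraph{Part (b).}
Bounded $n$ leaves only finitely many pairs $(n,k)$, so let $n$ be large. Since $k\le n^3$, we have $|\theta/\theta_0-1|\lesssim y$, and hence $\log\cE(\theta)=\log\cE(\theta_0)+\cO(y)$. Now combine $\erfc(t)=e^{-t^2}\cE(t)$ with \eqref{eq:expand}.

\paragraph{Part (c).}
For fixed $t\in(0,1)$, Theorem~\ref{thm:main} gives $\theta(\lfloor tk\rfloor,k)^2/k^2\to t^2J_0(t)$. So $t^2J_0(t)$ is nondecreasing, and $J_0(1)$ exists in $(0,1/8]$. By Theorem~\ref{thm:main} and a subsequence argument, it suffices to treat sequences with $k\ge n$ and $k/n\to1$. Monotonicity in $n$ gives $\liminf\theta^2/n^2\ge J_0(1)$.

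For the reverse inequality, fix $t\in(\frac12,1)$ and put $k'=\lceil n/t\rceil$, so that eventually $k\le k'\le2n$. Let $\tilde p,\tilde q$ be the two densities with parameter $k'$. Choose a universal $C$ such that $\tilde q$ gives mass at most $e^{-n^2}$ to $\{\|\mA\|_{\rm F}^2>Cn^3\}$. For $\mA\succ0$ with $\|\mA\|_{\rm F}^2\le Cn^3$, we have
\[
\frac{p(\mA)}{\tilde p(\mA)}=\frac{\E\det(\mW)^{(k'-k)/2}}{\det(\mA)^{(k'-k)/2}}\ge e^{-C'(k'-k)n},\qquad\frac{q(\mA)}{\tilde q(\mA)}\ge e^{-C'(k'-k)n},
\]
with $C'$ universal. The second bound is immediate from the density. The first uses Jensen's inequality, the bound $\E\log\det\mW\ge n\log n-3n$ from \eqref{eq:logdet}, and $\det\mA\le(\sqrt C\,n)^n$. Therefore
\[
e^{-\theta^2}\ge\erfc(\theta)\ge e^{-C'(k'-k)n}\big(\erfc\theta(n,k')-e^{-n^2}\big).
\]
Since $J_0(t)\le1/8$, the term $e^{-n^2}$ is negligible. So $\limsup\theta^2/n^2\le J_0(t)+C'(1/t-1)$, and we let $t\uparrow1$. \qed

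\subsection{Proof of Theorem \ref{thm:tilted}}\label{sec:tilted}

Write the eigenvalues as $kz_i=k(1+\eps x_i)$ with $x_1<\dots<x_n$. By Lemma~\ref{lem:ratio},
\begin{equation}\label{eq:L}
L=c_{n,k}+\frac n2\sum_iU(x_i)-\frac12\sum_i\ell(x_i).
\end{equation}
Under $\cP_s$, the vector $(x_i)$ has density proportional to $e^{-\Phi}$, where
\[
\Phi=\frac n2\sum_iV(x_i)+\frac s2\sum_i\ell(x_i)-\sum_{i<j}\log(x_j-x_i).
\]
Let $M=\sum_i\delta_{x_i}-n\mu$, a signed measure of total mass zero.

\paragraph{Tame functions.}
Let $w(x)=1+|x|+1/z$ on $\{z>0\}$. This weight is convex, and it is uniformly bounded on $I$. Call a smooth function $f$, which may depend on $(n,k,s)$, \emph{tame} if $|f^{(j)}|\le C_jw^{C_j}$ for every $j\ge0$, with $C_j$ independent of $(n,k,s)$. For kernels $K(x,x')$ we use the weight $w(x)w(x')$. Products, derivatives and divided differences of tame functions are tame, the last by convexity of $w$. From \eqref{eq:derivs} and the formula for $S$,
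\[
\ell=\eps x+y\,\tame,\qquad U=\eps\big(\tfrac13x^3-x\big)+y\,\tame,\qquad1/S=1+\eps\,\tame .
\]
So $v_f$ is tame whenever $f$ is. Since $m=\cO(\eps)$ and $r=1+\cO(y)$, we also get
\begin{equation}\label{eq:vU}
v_U=\tfrac\eps3(x^2-1)+y\,\tame .
\end{equation}

Tame kernels reduce to products. For any fixed $d$, a tame kernel can be written as
\begin{equation}\label{eq:sep}
K(x,x')=\int f_\alpha(x)\tilde f_\alpha(x')\,d\Pi(\alpha),
\end{equation}
where $\Pi$ is a signed measure of total variation $\cO(1)$, and $f_\alpha,\tilde f_\alpha$ obey the tame bounds up to order $d$, uniformly in $\alpha$. To see this, apply Taylor's formula at $0$ with integral remainder in each variable. This expresses $K$ through monomials and the $C^d$ functions $x\mapsto(x-t)^{d+1}\mathbf 1\{t\text{ lies between }0\text{ and }x\}$, with coefficients bounded by powers of $w(t)$. Each of the latter functions vanishes unless $w(t)\le2w(x)$. So we may move any fixed power of $w(t)$ from the coefficient into the function, which makes the coefficients integrable.

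Each estimate below uses a fixed number of derivatives of its test functions, whatever their growth exponents. It therefore applies to $f_\alpha$ and $\tilde f_\alpha$ once $d$ is large enough. Only finitely many moments of $w$ are used in all, and we take $n_0$ large in terms of their orders.

\paragraph{The loop equation.}
The density $e^{-\Phi}$ vanishes where two points meet, vanishes to order $s(k-n-1)/2\gtrsim k$ at $z_1=0$, and decays exponentially at infinity. So we may integrate by parts without boundary terms. Let $v$ be tame, and let $F$ be a $C^1$ function such that $F$ and $\nabla F$ grow polynomially in the $w(x_i)$. Then
\begin{equation}\label{eq:ibp}
\E\Big[F\Big(\sum_iV'(x_i)v(x_i)-\frac1n\sum_iAv(x_i)-\frac1n\sum_{i,j}Dv(x_i,x_j)\Big)\Big]=\frac2n\E\sum_iv(x_i)\,\partial_iF .
\end{equation}
Substitute $\sum_i\delta_{x_i}=n\mu+M$ and use \eqref{eq:sd}. For tame $f$ and $v=v_f$, this gives
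\begin{equation}\label{eq:loop}
\E[M(f)F]=\mu(Av)\E F+\frac1n\E\big[\big(M(Av)+M^{\otimes2}(Dv)\big)F\big]+\frac2n\E\sum_iv(x_i)\,\partial_iF .
\end{equation}

\begin{lemma}\label{lem:moments}
For tame $f$ and $K$, every fixed moment of $M(f)$ and of $M^{\otimes2}(K)$ is $\cO(1)$ once $n$ is large.
\end{lemma}

\begin{proof}
\emph{Step 1: moments of the weight.} We show that $\E\frac1n\sum_iw(x_i)^j\lesssim1$ for each fixed $j$. Use \eqref{eq:ibp} with $F=1$ and $v=zx^{2j-1}$. Here $V'v=(s+(1-s)z)x^{2j}+s\eps x^{2j-1}$, while $Av$ and $Dv$ are polynomials of degree at most $2j-1$ with bounded coefficients. Thus
\[
s_0\E\frac1n\sum_ix_i^{2j}\lesssim1+\E\frac1n\sum_i|x_i|^{2j-1},
\]
which bounds the moments of $|x|$ by H\"older's inequality.

For the moments of $1/z$, label the eigenvalues at random for the moment, and put $N=s(k-n-1)/2$. Given the others, $z_1$ has density proportional to
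\[
z^Ne^{-k(1-s)(z-1)^2/4-ksz/2}\prod_{i\ge2}|z-z_i| .
\]
On $(0,1]$ this is at most $z^N\prod_{i\ge2}(1+z_i)$. Its integral over $[1,2]$ is at least $C^{-k}\prod_{i\ge2}(1+z_i)$, by Jensen's inequality and the bound $\int_1^2\log|z-z_i|\,dz\ge\log(1+z_i)-\cO(1)$. So the conditional density is at most $C^kz^N$ on $(0,1]$. It follows that $\E z_1^{-j}\le t^{-j}+C^kt^{N-j}$ for $t\in(0,1)$. As $N\gtrsim k$, a small constant $t$ makes this $\cO(1)$.

\emph{Step 2: fluctuations.} The interaction term of $\Phi$ is convex, so
\[
\nabla^2\Phi\succeq\frac{ns}2\Big(1-y-\frac1k\Big)\operatorname{diag}(z_i^{-2}).
\]
Imported Theorem~\ref{imp:bl} then gives $\Var F\lesssim\frac1n\E\sum_iw(x_i)^2(\partial_iF)^2$. Apply this to $F=X^j$, where $X=M(f)-\E M(f)$. By H\"older's inequality and Step 1,
\[
\E X^{2j}\le(\E X^j)^2+C_j(\E X^{2j})^{1-1/j}.
\]
Induction over $j=1,2,4,\dots$ shows that each fixed moment of $X$ is $\cO(1)$.

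\emph{Step 3: a rough bound on the mean.} We use a discrete form of the convexity argument behind free transport inequalities \cite{ledouxpopescu}. Split $I$ into consecutive intervals $I_1,\dots,I_n$ of $\mu$-mass $1/n$, and let $\bar x_i$ be the $\mu$-mean of $I_i$. Let $\tau$ be the increasing step function equal to $x_i$ on $I_i$. Put $\rho_{ij}=(x_i-x_j)/(\bar x_i-\bar x_j)>0$.

Apply \eqref{eq:sd} to $v(x)=x$ and to smooth increasing approximations of $\tau$. Fatou's lemma and Jensen's inequality give
\[
\mu(xV')=1,\qquad\mu(\tau V')\ge\mu^{\otimes2}(D\tau)\ge\frac1{n^2}\sum_{i\ne j}\rho_{ij}.
\]
Integration by parts gives $\E\sum_i(x_i-\bar x_i)\partial_i\Phi=n$. After the $\ell'$ term is bounded by Step 1, this says that
\[
\E\frac1n\sum_iV'(x_i)(x_i-\bar x_i)=1-\frac1{n^2}\E\sum_{i\ne j}\rho_{ij}^{-1}+\cO(1/n).
\]
Combining the two displays with $\rho+\rho^{-1}\ge2$, we obtain
\[
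\E\int\big(V'(\tau(x))-V'(x)\big)\big(\tau(x)-x\big)\,d\mu(x)\lesssim\frac1n .
\]
By \eqref{eq:derivs}, the integrand is at least a constant times $(\tau-x)^2/w(\tau)$. On the other hand, $|M(f)|\lesssim n\int|\tau-x|\,w(\tau)^C\,d\mu$. Cauchy--Schwarz and Step 1 now give $\E|M(f)|\lesssim\sqrt n$.

\emph{Step 4: improving the bound.} Steps 2 and 3 give $\E M(f)^2\lesssim n$. By \eqref{eq:sep}, it follows that $\E|M^{\otimes2}(K)|\lesssim n$. Then \eqref{eq:loop} with $F=1$ gives $\E M(f)=\cO(1)$. With Step 2 this bounds the moments of $M(f)$. A second use of \eqref{eq:sep} bounds those of $M^{\otimes2}(K)$.
\end{proof}

By Lemma~\ref{lem:moments}, \eqref{eq:loop} and \eqref{eq:cheb}, all tame $f$ and $g$ satisfy
\begin{equation}\label{eq:first}
\E M(f)=\mu(Av_f)+\cO(1/n),\qquad\Cov\big(M(f),M(g)\big)=2\sum_jjf_jg_j+\cO(1/n).
\end{equation}

\paragraph{Proof of (i).}
Taking $v=F=1$ in \eqref{eq:ibp} and using $\mu(V')=0$ gives $\E M(V')=\cO(\eps)$. Since $V'=x+\eps\,\tame$, we get $\E M(x)=\cO(\eps)$, and so $\E M(\ell)=\cO(y)$. By \eqref{eq:vU},
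\[
Av_U=\tfrac23\eps x+y\,\tame,\qquad Dv_U=\tfrac\eps3(x+x')+y\,\tame .
\]
Moreover $M^{\otimes2}(x+x')=0$, because $M$ has mass zero. So \eqref{eq:loop} with $F=1$ gives $\E M(U)=\mu(Av_U)+\cO(y/n)$. Inserting these estimates into \eqref{eq:L}, we find
\[
\E L=c_{n,k}+\frac{n^2}2\mu(U)+\frac n2\mu(Av_U-\ell)+\cO(y).
\]
The expansion of $c_{n,k}$ in Lemma~\ref{lem:ratio} turns this into (i).

\paragraph{Proof of (ii).}
Let $h=(U-\ell/n)/\eps$. This function is tame, and $\sigma^2=\frac14n^2y\Var M(h)$. By \eqref{eq:first} and \eqref{eq:Lprime},
\[
\Var M(h)=4\Lambda_0'(s)/y+\cO(1/n)\asymp1,
\]
which is the first claim. For the second, use \eqref{eq:loop} with $f=h$, $v=v_h$ and $F=M(h)-\E M(h)$:
\[
\Var M(h)=2\sum_jjh_j^2+\frac2n\E M(vh')+\frac1n\Cov\big(M(Av)+M^{\otimes2}(Dv),\,M(h)\big).
\]
By \eqref{eq:Uj}, we have $h_1=\cO(y+1/n)$ and $h_3=\frac13+\cO(y)$, and the other indices contribute $\cO(y)$ to the sum. So the first term is $\frac23+\cO(y+n^{-2})$.

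Up to errors of the form $(\eps+1/n)\,\tame$, we have $v=(x^2-1)/3$ and $h'=x^2-1$. Since $(x^2-1)^2=\sT_4(x)+2\sT_2(x)+3$, equations \eqref{eq:first} and \eqref{eq:cheb} give $\E M(vh')=1+\cO(\eps+1/n)$. Likewise, the covariance in the last term is
\[
\tfrac23\Cov\big(M(x),M(h)\big)+\cO(\eps+1/n)=\tfrac43rh_1+\cO(\eps+1/n)=\cO(\eps+1/n).
\]
As $\eps/n\le y+n^{-2}$, we conclude that $\Var M(h)=\frac23+\frac2n+\cO(y+n^{-2})$. This proves (ii).

\paragraph{Proof of (iii).}
By (ii), $Y=M(\hat h)-\E M(\hat h)$ for a tame multiple $\hat h$ of $h$. For a function $g$ on $\mathbb R$, write $|g|_d=\sum_{j\le d}(\E g^{(j)}(Y)^2)^{1/2}$. In what follows, $g$ and its derivatives are evaluated at $Y$. Taking $F=g(Y)$ in \eqref{eq:loop} gives, for tame $f$ and $v=v_f$,
\begin{equation}\label{eq:steinloop}
\E[M(f)g]=\mu(Av)\E g+2\mu(v\hat h')\E g'+\frac1n\E\Big[\big(M(Av)+M^{\otimes2}(Dv)\big)g+2M(v\hat h')g'\Big].
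\end{equation}
By Lemma~\ref{lem:moments}, the last term is $\cO(|g|_1/n)$. The choice $f=\hat h$ therefore gives
\[
\E[Yg]=a_0\E g+a_1\E g'+\cO(|g|_1/n),
\]
with $a_0,a_1$ independent of $g$. Testing with $g(t)=1$ and $g(t)=t$ shows that $a_0=\cO(1/n)$ and $a_1=1+\cO(1/n)$. Hence $\E[g'-Yg]=\cO(|g|_1/n)$, and Imported Theorem~\ref{imp:stein} gives the first bound in (iii).

For the second bound we expand the last term of \eqref{eq:steinloop}. Call a linear functional of $g$ \emph{reducible} if it equals
\[
b_0\E g+b_1\E g'+b_2\E g''+\cO(|g|_2/n),
\]
with coefficients $b_j=\cO(1)$ that do not depend on $g$. By \eqref{eq:steinloop}, both $\E[M(f)g]$ and $\E[M(f)g']$ are reducible for tame $f$. For a second tame function $\tilde f$, equation \eqref{eq:loop} with $F=M(\tilde f)g(Y)$ gives
\[
\E[M(f)M(\tilde f)g]=\mu(Av)\E[M(\tilde f)g]+2\mu(v\hat h')\E[M(\tilde f)g']+2\mu(v\tilde f')\E g+\cO(|g|_1/n).
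\]
So this functional is reducible too. By \eqref{eq:sep}, so is $\E[M^{\otimes2}(K)g]$ for every tame $K$. The last expectation in \eqref{eq:steinloop} is thus reducible.

Take $f=\hat h$ again, and identify the coefficients of $\E g$ and $\E g'$ by testing with $1$ and $t$ as before. We obtain
\[
\E[g'-Yg]=\frac{a_2}n\E g''+\cO(|g|_2/n^2),\qquad a_2=\cO(1).
\]
Now let $\varphi$ be even and Lipschitz. After mollifying, we may assume that it is smooth. Let $g$ solve Stein's equation, so that $|g|_2\lesssim\Lip(\varphi)$. By uniqueness $g$ is odd, and hence $\E g''(Z)=0$. The first bound in (iii), applied to the bounded continuous function $g''$, gives $|\E g''(Y)|\lesssim\Lip(\varphi)/n$. Therefore $|\E\varphi(Y)-\E\varphi(Z)|\lesssim\Lip(\varphi)/n^2$. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}

The inequality is trivial if $k\le n^2$, so assume that $k>n^2$. Let $\cP$ and $\cQ$ be the laws of the tridiagonal forms of $\mW$ and $\hG$. The event $\{p>q\}$ depends only on the spectrum, which the tridiagonal form preserves. Hence $\TV(\mW,\hG)=\TV(\cP,\cQ)$.

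By Imported Theorem~\ref{imp:tri}, the $i$th diagonal entry has mean $k+d_i$ under $\cP$, where $d_1=0$ and $d_i=n+2-2i$ for $i\ge2$. Thus $\|d\|_2^2=n(n-1)(n-2)/3$. Under $\cQ$, the diagonal has law $\cN(k\bm1,2k\mI)$ and is independent of the other entries. Let $\cQ'$ be obtained from $\cQ$ by adding $d$ to the diagonal. The formula for the distance between shifted Gaussians gives
\[
\TV(\cQ,\cQ')=\erf\frac{\|d\|_2}{4\sqrt k}=\erf\sqrt{\frac{n(n-1)(n-2)}{48k}} .
\]
By the triangle inequality, it suffices to show that $\TV(\cP,\cQ')\le n/\sqrt k$.

The function $\log(d\cQ'/d\cQ)$ is affine in the diagonal, and its mean under $\cP$ is $\|d\|_2^2/(4k)$. Therefore
\[
\KL(\cP\|\cQ')=\KL(\cP\|\cQ)-\frac{\|d\|_2^2}{4k}\le\E L(\mW)-\frac{n(n-1)(n-2)}{12k}.
\]
We have $\E\tr\mW=nk$ and $\E\|\mW-k\mI\|_{\rm F}^2=kn(n+1)$. Since $k\ge n+1$, Lemma~\ref{lem:ratio} and \eqref{eq:logdet} give
\begin{align*}
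\E L(\mW)&\le\frac12\sum_{j=0}^{n-1}\Big[-(n-j)\log\Big(1-\frac jk\Big)+\frac{n+1-j}{k-j}\Big]\\
&\le\frac{n(n^2-1)}{12k}+\frac{n^2(n^2-1)}{24k^2}+\frac{n(n+3)}{2k}.
\end{align*}
The second line uses $j\le k/2$ and the bound $-\log(1-t)\le t+t^2$ for $0\le t\le\frac12$. As $k>n^2$, it follows that
\[
\KL(\cP\|\cQ')\le\frac1k\Big[\frac{n(n-1)}4+\frac{n^2-1}{24}+\frac{n(n+3)}2\Big]\le\frac{2n^2}k .
\]
Pinsker's inequality now gives $\TV(\cP,\cQ')\le n/\sqrt k$, as required.

The stated upper bound follows from $\erf(t)\le2t/\sqrt\pi$. If $n\to\infty$ and $k/n^3\to\infty$, the two-sided bound shows that $\TV(\mW,\hG)\sim\sqrt{n^3/(12\pi k)}$, so the constant $12\pi$ is optimal. \qed

{\footnotesize
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ahmp} J.~Angst, R.~Herry, D.~Malicet, and G.~Poly. Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles. Preprint, 2024.

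\bibitem{bahadurrao} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1960.

\bibitem{barbour} A.~D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72, 1986.

\bibitem{bfg} F.~Bekerman, A.~Figalli, and A.~Guionnet. Transport maps for $\beta$-matrix models and universality. \emph{Comm. Math. Phys.} 338, 2015.

\bibitem{borotguionnet} G.~Borot and A.~Guionnet. Asymptotic expansion of $\beta$ matrix models in the one-cut regime. \emph{Comm. Math. Phys.} 317, 2013.

\bibitem{brascamplieb} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{bbh} M.~Brennan, G.~Bresler, and B.~Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

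\bibitem{bder} S.~Bubeck, J.~Ding, R.~Eldan, and M.~Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 2016.

\bibitem{bubeckganguly} S.~Bubeck and S.~Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018.

\bibitem{cgs} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.

\bibitem{chetelatwells} D.~Ch\'etelat and M.~T. Wells. The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47, 2019.

\bibitem{deanmajumdar} D.~S. Dean and S.~N. Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. \emph{Phys. Rev. E} 77, 2008.

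\bibitem{dumitriuedelman} I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.} 43, 2002.

\bibitem{jiangli} T.~Jiang and D.~Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 2015.

\bibitem{johansson} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91, 1998.

\bibitem{llw} G.~Lambert, M.~Ledoux, and C.~Webb. Quantitative normal approximation of linear statistics of $\beta$-ensembles. \emph{Ann. Probab.} 47, 2019.

\bibitem{ledouxpopescu} M.~Ledoux and I.~Popescu. Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities. \emph{J. Funct. Anal.} 257, 2009.

\bibitem{meyer} R.~A. Meyer. A non-asymptotic bound on the TV distance between a Wishart matrix and an appropriately scaled GOE matrix. arXiv:2606.16018, 2026.

\bibitem{ouimet} F.~Ouimet. A symmetric matrix-variate normal local approximation for the Wishart distribution and some applications. arXiv:2104.04882, 2021.

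\bibitem{raczrichey} M.~Z. R\'acz and J.~Richey. A smooth transition from Wishart to GOE. \emph{J. Theoret. Probab.} 32, 2019.

\end{thebibliography}
}

\end{document}
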